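# Sharp limits on doubly robust dose-response estimation from sliding treatment strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graham, McCoy and Stephens (2015) estimate a dose-response function by computing doubly robust means over treatment strata, sliding the strata along the dose axis, and fitting a polynomial to the results. They leave the choice of strata open. For finely slid strata of any widths up to a third of the dose range, we determine, up to logarithmic factors, the smallest worst-case error achievable by any replacement for the polynomial step. Polynomial regression of a suitable degree attains it. We assume an analytic dose-response function, a nondegenerate linear outcome model, strict overlap, a root-$n$ convergent propensity estimate, and stratum endpoints separated by a negative power of $\log n$. For $Q$ sliding strata of equal width the rate has three phases. Its exponent reaches $1/2$ at $Q\sim\log n/(2\pi\sigma)$, where $\sigma$ measures the region of analyticity. Without sliding, a root-$n$ rate up to logarithms requires order $\log^2n/\log\log n$ equal strata. With sliding, two fixed widths in the golden ratio suffice.

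## 1 Introduction

Suppose we observe independent copies $(Y_i,D_i,X_i)$, $i=1,\dots,n$, of a response, a continuous dose and a vector of covariates. If the covariates account for all confounding, the dose-response function can be estimated from an outcome regression (OR) or from the generalized propensity score (GPS) of Hirano and Imbens (2004). Doubly robust estimators need only one of these models to be correct. One way to build them is to add an inverse propensity covariate to the OR (Scharfstein et al., 1999).

Graham, McCoy and Stephens (2015), henceforth GMS, add one such covariate for each stratum of the dose. They refit after sliding the partition, and regress the resulting stratum estimates on a polynomial. They give no convergence rate, and ask for a formal basis for choosing the strata.

We ask how accurately the curve can be recovered from these regressions by any method. Since GMS rely on a Taylor approximation, we take the curve to be analytic. Under the conditions of Section 2, the hardest curves are polynomials that imitate a sinusoid whose stratum averages nearly vanish. This gives an explicit lower bound for arbitrary widths. When the strata are slid finely, polynomial regression matches it up to logarithmic factors, so no other second step can improve the exponent. Changing the strata, however, can turn a logarithmic rate into a nearly parametric one.

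Section 2 describes the estimators and assumptions. Section 3 proves the bounds and compares them with earlier work. Section 4 applies them to the choice of strata, and Section 5 concludes.

## 2 Stratum means and dose-response estimation for continuous treatments

Let $m(d,x)=\mathbb E(Y\mid D=d,X=x)$ and let $f(d\mid x)$ be the GPS. Under the usual identification conditions the dose-response function is $\mu(d)=\mathbb E\,m(d,X)$. Scale the dose region of interest to $\mathcal C=[-1,1]$; observed doses may fall outside it. For an interval $W\subset\mathcal C$ write $\mu_W=|W|^{-1}\int_W\mu$, and likewise for other functions. Norms are over $\mathcal C$ unless stated otherwise.

Let $u(d,x)$ be a fixed vector of OR regressors and $\hat f$ an estimate of the GPS. We study the GMS procedure with identity link and uniform averaging within strata.

1. Choose disjoint intervals (strata) in $\mathcal C$. Regress $Y$ by least squares on $u(D,X)$ and the covariates $1_W(D)/\hat f(D\mid X)$, one for each stratum $W$. Call the fit $\hat m$.
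2. Set $\hat\mu_W=|W|^{-1}\int_W n^{-1}\sum_i\hat m(t,X_i)\,dt$.
3. Repeat with new strata, for example with shifted ones.
4. Let $\hat\mu_k$ minimise $\sum_W(\hat\mu_W-p_W)^2$ over polynomials $p$ of degree at most $k$, summing over all strata used.

A *second-step estimator* is any measurable function of the design $(D_i,X_i)_{i\le n}$ and of all coefficients fitted in steps 1–3. It need not be linear or polynomial.

The law of $(D,X)$ is fixed. For $t>0$ let $\Omega_t\subset\mathbb C$ be the open ellipse with foci $\pm1$ and semi-axes $\cosh t$ and $\sinh t$. Fix $\sigma>0$. We assume the following throughout.

**(A1)** The estimate $\hat f$ depends only on the design, and $\sup_{d\in\mathcal C,x}|\hat f-f^*|=O_P(n^{-1/2})$ for a fixed function $f^*$. For $d\in\mathcal C$, both $f$ and $f^*$ are bounded above and away from zero. Put $H=1_{\mathcal C}(d)/f^*(d\mid x)$.

**(A2)** The vector $u$ is bounded, and $u^{\mathsf T}\beta$ is not almost surely of the form $h(D)H$ for any $\beta\ne0$.

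**(A3)** We have $|m|\le1$ and $\mathrm{Var}(Y\mid D,X)\le1$. The function $\mu$ extends analytically from $\mathcal C$ to $\Omega_\sigma$, with modulus at most one.

The GPS model is *correct* if $f^*=f$, and the OR model is *correct* if $m=u^{\mathsf T}\beta$ for some $\beta$. GMS average the fitted density over a window of half-width $\delta$. If the density has a bounded second derivative in $d$, taking $\delta=O(n^{-1/4})$ changes it by $O(n^{-1/2})$, which (A1) allows. Condition (A2) holds, for example, if the regressors are linearly independent on the event $D\notin\mathcal C$.

The strata are nonrandom and may depend on $n$. Put
$$\epsilon=n^{-1/2},\qquad M=\left\lfloor\frac{\log n}{2\sigma}\right\rfloor,\qquad I_w=[-1+w/2,\,1-w/2],$$
so that $\epsilon\le e^{-\sigma M}\le e^\sigma\epsilon$. We always assume (S1) below. Condition (S2), which defines fine sliding, is used only for upper bounds.

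**(S1)** All widths are at most $2/3$. Distinct endpoints of strata are at least $(\log n)^{-c_0}$ apart, for a fixed $c_0$.

**(S2)** For each width $w$ in use, every point of $I_w$ is within $1/(3M^2)$ of the midpoint of a stratum of width $w$.

Some separation is needed for a lower bound, because two strata that differ by one observation can disclose its response.

We write $a\lesssim b$ if $a\le(\log n)^Cb$ for some constant $C$ and all large $n$. For random quantities, this must hold with probability tending to one, uniformly over the outcome laws under consideration. By (S1), the total number $K$ of strata satisfies $K\lesssim1$.

We use four classical facts (see DeVore and Lorentz, 1993). A polynomial $p$ of degree at most $k$ satisfies the Markov, Bernstein and Nikolskii inequalities
$$\|p'\|_\infty\le k^2\|p\|_\infty,\qquad \sup_{\Omega_t}|p|\le e^{kt}\|p\|_\infty,\qquad \|p\|_\infty\le(k+1)\|p\|_2 .$$
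Also, the $j$th Chebyshev coefficient of a function analytic and bounded by $V$ on $\Omega_t$ has modulus at most $2Ve^{-jt}$.

## 3 Optimal estimation from sliding strata

For a frequency $\xi>0$ define
$$s(\xi)=\max_w\left|\frac{\sin(\xi w/2)}{\xi w/2}\right|,\qquad G(\xi)=\max_{0\le t\le\sigma}\exp(Mt-\xi\sinh t),$$
where $w$ ranges over the widths in use. The first quantity measures how much of a sinusoid survives averaging. The second measures how large a sinusoid can be, in units of $\epsilon$, while staying within about $\epsilon$ of a curve allowed by (A3). We show that the optimal error is
$$R_n=n^{-1/2}\,\sup_{\xi>0}\,\min\left\{G(\xi),\frac1{s(\xi)}\right\},\tag{1}$$
up to logarithmic factors, with $1/0=\infty$.

### 3.1 A lower bound for every second step

Let
$$\tilde u=u-H\,\frac{\mathbb E(uH\mid D)}{\mathbb E(H^2\mid D)}$$
for doses in $\mathcal C$, and $\tilde u=u$ elsewhere. This vector is bounded and orthogonal to every square-integrable $h(D)H$. By (A2), the matrix $\Sigma_0=\mathbb E\tilde u\tilde u^{\mathsf T}=\mathbb Eu\tilde u^{\mathsf T}$ is positive definite.

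Let $\mathcal F$ be a set of strata whose indicators are linearly independent in $L^2$. Put $g=(u,(H1_W)_{W\in\mathcal F})$, and define $\hat g$ by replacing $f^*$ with $\hat f$. Write $\mathbb P_n$ for the sample mean.

**Lemma 1** (Conditioning of the regressions). *The matrices $\mathbb Egg^{\mathsf T}$ and $\mathbb P_n\hat g\hat g^{\mathsf T}$ differ in norm by $\lesssim\epsilon$. Their inverses have norm $\lesssim1$.*

**Proof.** Form the graph whose vertices are endpoints and whose edges are the strata in $\mathcal F$. A cycle would give a linear relation among the indicators, so the graph is a forest.

Let $h=\sum_W\varphi_W1_W$. Deleting the edge $W$ splits its tree in two. The jumps of $h$ at the vertices of the part containing the left endpoint of $W$ sum to $\varphi_W$. Hence $|\varphi_W|\le4K\|h\|_\infty\lesssim\|h\|_2$, by (S1).

For $v=u^{\mathsf T}\beta+h(D)H$, orthogonality gives $\mathbb Ev^2\ge\beta^{\mathsf T}\Sigma_0\beta$. Thus $|\beta|^2\le C\,\mathbb Ev^2$, and consequently $\|h\|_2^2\le C\,\mathbb E\{h(D)H\}^2\le C'\,\mathbb Ev^2$. This bounds the population inverse.

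The matrices have $\lesssim1$ entries. Chebyshev's inequality, a union bound and (A1) bound their difference, and the bound on the sample inverse follows. ∎

**Lemma 2** (Undetectable curves). *Suppose the GPS model is correct. Let $p=p_n$ be nonzero real polynomials with*
$$\deg p\lesssim1,\qquad\sup_{\Omega_\sigma}|p|\lesssim1,\qquad\max_W|p_W|\lesssim\epsilon .$$
*Then there is a constant $C$ such that every second-step estimator $\hat\mu$ satisfies*
$$\sup\Pr\{\|\hat\mu-\mu\|_2\ge(\log n)^{-C}\|p\|_\infty\}\ge\tfrac12-o(1),$$
*where the supremum is over outcome laws satisfying (A3).*

**Proof.** Extend $p$ by zero to real doses outside $\mathcal C$, and let $\tau=(\log n)^{-C_1}$. Consider independent standard normal errors and the two regression functions
$$m_0=0,\qquad m_1=\tau\left[p(d)-\tilde u^{\mathsf T}\Sigma_0^{-1}\mathbb E\{u\,p(D)\}\right].$$
Since $f^*=f$, for $d\in\mathcal C$ we have
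$$\tilde u(d,x)=u(d,x)-\frac{\mathbb Eu(d,X)}{f(d\mid x)\,\mathbb E\{1/f(d\mid X)\}}.$$
Thus $\mathbb E\tilde u(d,X)=0$, and the two dose-response functions are $0$ and $\tau p$. Both laws satisfy (A3) when $C_1$ is large. Moreover,
$$\mathbb E(um_1)=0,\qquad\mathbb E(H1_Wm_1)=\tau|W|p_W.\tag{2}$$

Take $\mathcal F$ maximal. Almost surely, all fitted coefficients are functions of the design and of $T=\sum_i\hat g_iY_i$. Given the design, $T$ is Gaussian, and the Kullback–Leibler divergence between its two laws is
$$\tfrac n2(\mathbb P_n\hat gm_1)^{\mathsf T}(\mathbb P_n\hat g\hat g^{\mathsf T})^{-1}(\mathbb P_n\hat gm_1).$$
Since $\sup|m_1|\lesssim\tau$, equation (2), Chebyshev's inequality and (A1) give $|\mathbb P_n\hat gm_1|\lesssim\tau\epsilon$. By Lemma 1 the divergence is $\lesssim\tau^2$, with a power of $\log n$ that does not depend on $C_1$.

For large $C_1$ the divergence therefore tends to zero in probability. By Pinsker's inequality and bounded convergence, the total variation distance between the two joint laws of the design and $T$ tends to zero. So under one of the two laws the error is at least $\tau\|p\|_2/2$ with probability at least $1/2-o(1)$. Nikolskii's inequality completes the proof. ∎

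**Theorem 1** (Limit for every second step). *Assume (A1)–(A3), (S1) and a correct GPS model. There is a constant $C$ such that every second-step estimator satisfies*
$$\sup\Pr\{\|\hat\mu-\mu\|_2\ge(\log n)^{-C}R_n\}\ge\tfrac12-o(1).$$
*The supremum may be restricted to laws with normal errors and a polynomial dose-response function of degree at most $M$.*

**Proof.** Choose $\xi$ such that $a=\epsilon\min\{G(\xi),1/s(\xi)\}\ge R_n/2$. If $a\le4M\epsilon$, apply Lemma 2 to the constant $p=\epsilon$.

Otherwise let $t\in[0,\sigma]$ attain $G(\xi)$. Then $e^{Mt}>4M$, so $t>1/M$. Expand $a\cos(\xi d)=\sum_jb_jT_j(d)$ in Chebyshev polynomials. Since $|\cos\xi z|\le e^{\xi\sinh t}$ on $\Omega_t$,
$$|b_j|\le2\epsilon e^{(M-j)t}.$$
Let $p=\sum_{j\le M}b_jT_j$. On $\Omega_\sigma$ each term has modulus at most $2\epsilon e^{\sigma M}\le2$, so $|p|\le2(M+1)$ there. On $\mathcal C$,
$$|p(d)-a\cos\xi d|\le\frac{2\epsilon}{e^t-1}\le2M\epsilon .$$
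It follows that $p(0)\ge a/2$ and $|p_W|\le a\,s(\xi)+2M\epsilon\le(2M+1)\epsilon$. Apply Lemma 2. ∎

### 3.2 Attaining the bound by polynomial regression

**Lemma 3** (Double robustness of the stratum estimates). *If either model is correct, then $\max_W|\hat\mu_W-\mu_W|\lesssim\epsilon$.*

**Proof.** Consider one fit, with regressors $g$, and let $m^*$ be the population least squares projection of $m$ on $g$. The vectors $\mathbb P_n\hat gY$ and $|W|^{-1}\int_Wn^{-1}\sum_i\hat g(t,X_i)\,dt$ are within $\lesssim\epsilon$ of their population versions, by Chebyshev's inequality and (A1). With Lemma 1, this gives
$$\left|\hat\mu_W-\frac1{|W|}\int_W\mathbb E\,m^*(t,X)\,dt\right|\lesssim\epsilon .$$
The fits together involve $\lesssim1$ sample means, so the bound holds simultaneously for all strata.

If the OR model is correct, $m^*=m$. If the GPS model is correct, the normal equation $\mathbb E\{H1_W(m-m^*)\}=0$ says that $\int_W\mathbb E(m-m^*)(t,X)\,dt=0$. In both cases the average in the display equals $\mu_W$. ∎

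The main task is to bound a polynomial by its moving averages. Define
$$A_wp(d)=\frac1w\int_{d-w/2}^{d+w/2}p,\qquad\Phi(k,\xi)=\max_{t\ge0}(kt-\xi\sinh t).$$
Note that $\Phi(k,\xi)=0$ when $k\le\xi$.

**Lemma 4** (Inversion for one width). *Let $0<w\le2/3$ and $\xi=2\pi/w$. If $p$ has degree at most $k$ and $|A_wp|\le1$ on $I_w$, then*
$$\|p\|_\infty\le4(k+1)e^{\Phi(k,\,\xi-2\pi)}+2k^2 .$$

**Proof.** The function $q=A_wp$ is a polynomial of degree at most $k$. The logistic density $\ell(y)=\frac\pi{2w}\operatorname{sech}^2(\pi y/w)$ has characteristic function $(w\lambda/2)/\sinh(w\lambda/2)$. This is the reciprocal of the factor by which $A_w$ multiplies $e^{\lambda d}$. Comparing powers of $\lambda$ gives
$$p(d)=\int_{\mathbb R}q(d+iy)\,\ell(y)\,dy.\tag{3}$$

We use (3) only for $|d|\le w/2$. The interval with centre $d$ and half-length $1-w$ then lies in $I_w$, so Bernstein's inequality gives
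$$|q(d+iy)|\le\exp\left\{k\operatorname{arsinh}\frac{|y|}{1-w}\right\}.$$
Since $\ell(y)\le\xi e^{-\xi|y|}$, the substitution $v=\xi|y|$ yields
$$|p(d)|\le2\int_0^\infty\exp\left\{k\operatorname{arsinh}\frac v{\xi-2\pi}-v\right\}dv .$$
The exponent is at most $\Phi(k,\xi-2\pi)$, and its derivative is at most $-1/2$ for $v\ge2k$. Hence $|p(d)|\le4(k+1)e^{\Phi(k,\xi-2\pi)}$.

To reach the rest of $\mathcal C$, use
$$p(d+w/2)-p(d-w/2)=wq'(d).\tag{4}$$
Markov's inequality gives $|q'|\le3k^2/2$ on $I_w$. Every point of $\mathcal C$ is reached from $[-w/2,w/2]$ by steps of length $w$ with total length at most $4/3$. These steps change $p$ by at most $2k^2$. ∎

With several widths, a single frequency still controls the inversion.

**Lemma 5** (Inversion for arbitrary widths). *For any $M\ge1$ and any finite set of widths in $(0,2/3]$, there is $\xi_*\ge3\pi$ with the following property. If a real polynomial $p$ has degree at most $k\le M$, and $|A_wp|\le1$ on $I_w$ for every width $w$, then*
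$$\|p\|_\infty\le CM^C\min\left\{\frac1{s(\xi_*)},\ e^{\Phi(k,\,\xi_*-2\pi)}\right\},$$
*where $C$ is an absolute constant.*

**Proof.** Let $w_1$ be the largest width and put $\xi_j=2\pi j/w_1$. Let $\tilde p=\sum_jc_je^{i\xi_jd}$ be the periodic extension of $p$ from $[-w_1/2,w_1/2)$. By the last step of the preceding proof, $|p-\tilde p|\le2M^2$ on $\mathcal C$. Thus $|A_w\tilde p|\le3M^2$ on $I_w$, which contains a full period. Taking Fourier coefficients gives
$$|c_{\pm j}|\,s(\xi_j)\le3M^2\qquad(j\ge1).\tag{5}$$
Also $|c_0|=|A_{w_1}p(0)|\le1$.

*High frequencies.* Put $q=A_{w_1}p$. Repeated integration by parts, with the derivatives of (4), gives
$$c_j=(-1)^{j+1}\sum_{l=1}^{M}\frac{q^{(l)}(0)}{(i\xi_j)^l}\qquad(j\ne0).$$
Here $|q^{(l)}(0)|\le(3M^2/2)^l$ and $|\xi_j|\ge3\pi|j|$. Hence $|c_j|\le M^2/|j|$ for $|j|>M^2$.

*Nonresonant frequencies.* Write $\langle y\rangle$ for the distance from $y$ to the nearest integer, so that $2\langle y\rangle\le|\sin\pi y|\le\pi\langle y\rangle$. Call $j$ *resonant* if $1\le j\le M^2$ and $\langle jw/w_1\rangle<1/(2M^2)$ for every width $w$. If $1\le j\le M^2$ is not resonant, then $s(\xi_j)\ge1/(\pi M^4)$. Together with (5) and the bound on high frequencies, this gives
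$$\sum_{|j|\text{ not resonant}}|c_j|^2\le CM^{14}.\tag{6}$$
If no index is resonant, Parseval's identity and Nikolskii's inequality give $\|p\|_\infty\le CM^8$. Any $\xi_*\geq 3\pi$ will then do.

*Resonant frequencies.* Otherwise let $a_{j,w}$ be the integer nearest to $jw/w_1$. For resonant $j$ and $j'$,
$$|j'a_{j,w}-ja_{j',w}|<\frac{j+j'}{2M^2}\le1 .$$
The rational number $r_w=a_{j,w}/j$ is therefore the same for all resonant $j$. Let $j_0$ be the least common denominator of the $r_w$, and set $\xi_*=\xi_{j_0}$. This choice does not depend on $p$ or $k$.

Every resonant $j$ is a multiple of $j_0$, and
$$\langle jw/w_1\rangle=j\,|w/w_1-r_w|\ge(j/j_0)\langle j_0w/w_1\rangle .$$
It follows that $s(\xi_j)\ge(2/\pi)s(\xi_*)$. By (5) and (6), $\sum_j|c_j|^2\le CM^{14}/s(\xi_*)^2$. Hence $\|p\|_\infty\le CM^8/s(\xi_*)$, which is the first bound.

For the second, put $w_*=w_1/j_0$. The operator $A_{w_*}$ annihilates every resonant term of $\tilde p$ and does not enlarge the others. By (6) and $|p-\tilde p|\le2M^2$, the polynomial $A_{w_*}p$ has norm at most $CM^7$ in $L^2(I_{w_*})$. It is therefore bounded by $CM^8$ on $I_{w_*}$. Apply Lemma 4 with width $w_*$. ∎

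**Theorem 2** (Optimality of polynomial regression). *Assume (A1)–(A3), (S1) and (S2). There is a degree $k\le M$, depending only on $n$, $\sigma$ and the widths, such that*
$$\|\hat\mu_k-\mu\|_\infty\lesssim R_n$$
*whenever the OR model or the GPS model is correct.*

**Proof.** For $k\le M$, the degree-$k$ Chebyshev truncation $p$ of $\mu$ has error at most $Ce^{-\sigma k}$. Since least squares is a projection and $\epsilon\le e^{-\sigma k}$, Lemma 3 gives
$$\max_W|(\hat\mu_k-p)_W|\le\sqrt K\max_W|\hat\mu_W-p_W|\lesssim e^{-\sigma k}.$$
By (S2) and Markov's inequality, the supremum of $|A_w(\hat\mu_k-p)|$ on $I_w$ is at most twice its maximum over the midpoints. Lemma 5, with $\xi=\xi_*$, now yields
$$\|\hat\mu_k-\mu\|_\infty\lesssim e^{-\sigma k}\min\{1/s(\xi),\,e^{\Phi(k,\xi-2\pi)}\}.$$
The choice $k=M$ gives error $\lesssim\epsilon/s(\xi)$.

Next take $k=\min\{M,\lfloor\xi\cosh\sigma\rfloor\}$. Since $\xi-2\pi\ge\xi/3$, the maximiser in $\Phi(k,\xi-2\pi)$ has $\cosh t\le3\cosh\sigma$. Thus
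$$\Phi(k,\xi-2\pi)\le\Phi(k,\xi)+6\pi\cosh\sigma .$$
The maximiser $t$ in $\Phi(k,\xi)$ lies in $[0,\sigma]$. If $k=M$, then $e^{\Phi(k,\xi)}=G(\xi)$. Otherwise $k\ge\xi\cosh\sigma-1$, and convexity of $\sinh$ gives
$$\Phi(k,\xi)-\sigma k=-k(\sigma-t)-\xi\sinh t\le\sigma-\xi\sinh\sigma\le\sigma-\sigma M+\log G(\xi).$$
In both cases,
$$e^{-\sigma k+\Phi(k,\xi-2\pi)}\le C\epsilon\,G(\xi).\tag{7}$$
The better of the two degrees has error $\lesssim\epsilon\min\{G(\xi),1/s(\xi)\}\le R_n$. ∎

### 3.3 Comparison with existing results

Rates for doubly robust dose-response estimation have been obtained by Kennedy et al. (2017), Semenova and Chernozhukov (2021), and Bonvini and Kennedy (2022). Kim and Wang (2026) give minimax bounds over Sobolev classes. These works use unit-level responses and do not quantify the loss from reducing them to stratum estimates. Theorem 1 measures that loss and does not restrict their estimators.

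The closest approximation results are those of Platte et al. (2011) and Adcock et al. (2019). Building on Coppersmith and Rivlin (1992), they show that stable recovery of an analytic function from equally spaced data needs a quadratic excess of samples. We use their idea for bound (10) below. Lemma 4 shows that sliding averages behave differently: with width $2/Q$, amplification is only polynomial up to degree $\pi(Q-2)$. The constant $\pi$ is the classical number of Chebyshev modes needed per wavelength (Gottlieb and Orszag, 1977), and (3) is a classical integral representation of the Bernoulli polynomials. Bruni Bruno and Erb (2024) study Lebesgue constants for interpolation from interval averages.

The benefit of incommensurate widths is known from two-radius theorems and multichannel deconvolution (Berenstein and Gay, 1986; Casey and Walnut, 1994). Johnstone and Raimondo (2004) and De Canditiis and Pensky (2006) obtain statistical rates for boxcar deconvolution under Diophantine conditions. They work on a circle, where averaging is diagonal in the Fourier basis. On an interval it is not, and the noise in overlapping stratum estimates is dependent. To our knowledge, the matching bounds (1), which need no arithmetic condition on the widths, and the three-phase rate below are new.

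## 4 Choice of strata

In this section, lower bounds apply to all second-step estimators under a correct GPS model, as in Theorem 1. Upper bounds hold for polynomial regression when either model is correct, as in Theorem 2.

### 4.1 Strata of equal width

Divide $\mathcal C$ into $Q\ge3$ equal strata and slide the partition through $L$ equally spaced positions. Keep only the strata that lie wholly in $\mathcal C$, namely
$$\left[-1+\frac{2j}{QL},\ -1+\frac{2(j+L)}{QL}\right],\qquad j=0,\dots,(Q-1)L .$$
The case $L=1$ is a partition without sliding.

**Theorem 3** (Number of strata and number of shifts). *Assume (A1)–(A3) and $QL\lesssim1$.*

*(a) If $L\to\infty$ and $\pi Q/M\to x\in[0,\infty]$, the optimal error is $n^{-\alpha(x)+o(1)}$, where*
$$\alpha(x)=\begin{cases}\dfrac{x\sinh\sigma}{2\sigma},&x\le\operatorname{sech}\sigma,\\[2ex]\dfrac12-\dfrac{\operatorname{arcosh}(1/x)-\sqrt{1-x^2}}{2\sigma},&\operatorname{sech}\sigma\le x\le1,\\[2ex]\dfrac12,&x\ge1.\end{cases}$$

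*(b) An error $\lesssim n^{-1/2}$ is attainable if and only if*
$$(M-\pi Q)_+=O(M^{1/3}\log^{2/3}M)\quad\text{and}\quad\frac{M^2}{QL}=O(\log M).$$

*(c) If $QL=O(\log n)$, the optimal error is at least $n^{-1/2+c}$ for some $c>0$.*

**Proof.** We use the theorem of Coppersmith and Rivlin (1992). For $1\le k\le N$, consider polynomials of degree at most $k$ bounded by one at $N+1$ equally spaced points of an interval, endpoints included. Their largest supremum norm on that interval lies between $ce^{ck^2/N}$ and $Ce^{Ck^2/N}$, for absolute constants $c,C>0$.

We establish three bounds. First, $s(\pi Q)=0$, so Theorem 1 gives
$$\text{error}\gtrsim\epsilon\,G(\pi Q).\tag{8}$$

Second, let $k=\min\{M,\lfloor\pi Q\cosh\sigma\rfloor\}$ and suppose $k\le(Q-1)L$. In the proof of Theorem 2, use the Coppersmith–Rivlin upper bound in place of (S2), and Lemma 4 in place of Lemma 5. By (7),
$$\|\hat\mu_k-\mu\|_\infty\lesssim\epsilon\,G(\pi Q)\exp\{Ck^2/(QL)\}.\tag{9}$$

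Third, suppose $\pi Q\ge M/2$. Put $N=QL$ and $k'=\lfloor c'M\rfloor\le N$, with $c'$ small. Take a polynomial $F$ of degree at most $k'$, bounded by one at the points $-1+2j/N$, with $\|F\|_\infty\ge ce^{ck'^2/N}$. Then $p=\epsilon F'$ satisfies
$$|p_W|\le Q\epsilon,\qquad\|p\|_\infty\ge\epsilon(\|F\|_\infty-1)/2,\qquad\sup_{\Omega_\sigma}|p|\le C\epsilon k'^2e^{(C+\sigma)k'}\lesssim1,$$
where the last step holds if $c'(C+\sigma)\le\sigma$. Lemma 2, or (8) if $\|F\|_\infty<2$, gives
$$\text{error}\gtrsim\epsilon\exp\{cM^2/(QL)\}.\tag{10}$$

For (a), we have $k\le(Q-1)L$ eventually, and $k^2/(QL)=O(M/L)=o(\log n)$. Thus (8) and (9) have the same exponent,
$$\frac1{2\sigma}\min_{0\le t\le\sigma}(\sigma-t+x\sinh t).$$
In the three ranges of $x$, the minimiser is $\sigma$, $\operatorname{arcosh}(1/x)$ and $0$, respectively.

For (b) and (c), write
$$Mt-\pi Q\sinh t=(M-\pi Q)\sinh t-M(\sinh t-t).$$
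On $[0,\sigma]$, $\sinh t$ and $\sinh t-t$ are within constant factors of $t$ and $t^3$. Hence $\log G(\pi Q)$ is within constant factors of $(M-\pi Q)_+^{3/2}M^{-1/2}$. The conditions in (b) are then necessary by (8) and (10), and sufficient by (9). Part (c) follows from (8) when $\pi Q<M/2$, and from (10) otherwise. ∎

Table 1 evaluates the exponent. Sliding reduces the number of strata per fit needed for a nearly parametric rate from order $\log^2n/\log\log n$ to $(1+o(1))\log n/(2\pi\sigma)$. If $Q$ stays fixed, (8) shows that no second step converges faster than a power of $1/\log n$.

**Table 1. The exponent $\alpha(x)$, where $x=\lim 2\pi\sigma Q/\log n$.**

| $x$ | 0.2 | 0.4 | 0.6 | 0.8 | 0.9 | $\ge1$ |
|---|---|---|---|---|---|---|
| $\sigma=\log2$ | 0.108 | 0.216 | 0.325 | 0.433 | 0.477 | 0.500 |
| $\sigma=\log4$ | 0.135 | 0.271 | 0.392 | 0.466 | 0.489 | 0.500 |

### 4.2 Strata of two widths

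The strata need not shrink if their widths differ suitably. Let $\theta\in(0,1)$ satisfy $\langle j\theta\rangle\ge cj^{-r}$ for all integers $j\ge1$ and some $c,r>0$. Almost every $\theta$ qualifies, as does $(\sqrt5-1)/2$.

**Theorem 4** (Two fixed widths suffice). *Assume (A1)–(A3). Partition the line into intervals of alternating fixed widths $\theta v$ and $(1-\theta)v$, both at most $2/3$. Slide the partition through $L=4M^2$ steps of length $v/L$, keeping the strata that lie wholly in $\mathcal C$. If either model is correct, then $\|\hat\mu_k-\mu\|_\infty\lesssim n^{-1/2}$ for the degree $k$ of Theorem 2.*

**Proof.** Distinct endpoints are at least $(v/L)\langle L\theta\rangle$ apart, which gives (S1). Since $v/L\le1/(3M^2)$, (S2) holds.

It remains to bound (1). For $\xi\ge M$ we have $G(\xi)=1$. For $\xi<M$ put $y=\xi v/(2\pi)$. If $y\le1/2$, then $s(\xi)\ge2/\pi$. Otherwise let $j\ge1$ be an integer nearest to $y$, and let $\eta=\max\{\langle\theta y\rangle,\langle(1-\theta)y\rangle\}$. Then $|y-j|\le2\eta$, so $\langle j\theta\rangle\le3\eta$. Therefore
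$$s(\xi)\ge\frac{2\eta}{\pi y}\ge c'M^{-r-1}.$$
Thus $R_n\lesssim\epsilon$, and Theorem 2 applies. ∎

## 5 Conclusions

For analytic curves and finely slid strata, under the conditions of Section 2, formula (1) gives the accuracy available from the augmented regressions up to logarithmic factors. Ordinary polynomial regression attains it with double robustness, so a better exponent requires a change in the first step. Equal widths must shrink like $1/\log n$, with an explicit constant, to reach the exponent $1/2$. Two suitable widths can stay fixed.

We have not optimised the logarithmic factors, and the degree in Theorem 2 uses knowledge of $\sigma$. For a bounded number of shifts and $Q=O(\log n)$, we prove a polynomial loss but do not find its exact exponent. Nonlinear links and weak overlap are not covered.
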